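# A Short Proof of the He–Liao Contraction Theorem for Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Liao proved a contraction inequality for the extragradient method with an optimized correction stepsize. It applies to a monotone variational inequality when the prediction step has relative error at most $\nu\in(0,1)$ and the relaxation factor is $\gamma\in(0,2)$. We give a short, self-contained proof. Both projections are handled in one line, because a difference of two squared distances is an affine function. The constant is then obtained by comparing two values of a parabola. Under the same assumptions, the proof replaces the original constant $\gamma(2-\gamma)(1-\nu)/2$ by the larger constant $\gamma(2-\gamma)(1-\nu^2)$, which a linear example in the plane shows to be the best possible.

**Key Words.** Monotone variational inequalities, extragradient method, prediction-correction methods, contraction inequalities.

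## 1. Introduction

Consider a nonempty closed convex set $\Omega\subseteq R^n$ and a monotone mapping $F:\Omega\to R^n$. The associated variational inequality asks for a point $u^*\in\Omega$ with

$$(\mathrm{VI}(\Omega,F))\qquad (v-u^*)^TF(u^*)\ge 0,\qquad \forall v\in\Omega. \tag{1}$$

The extragradient method of Korpelevich (Ref. 1) treats this problem with two projections per iteration, both using the same stepsize. In the projection and contraction methods of Sun (Ref. 2) and He (Ref. 3), the second stepsize is computed from the outcome of the first projection.

We are concerned with the version analyzed by He and Liao (Ref. 4). Write $P_\Omega$ for the Euclidean projection onto $\Omega$. Given the current iterate $u\in\Omega$ and $\beta>0$, the prediction step computes

$$\text{(P)}\qquad y=P_\Omega[u-\beta F(u)],\qquad e=u-y,\qquad d=e-\beta[F(u)-F(y)], \tag{2}$$

where $\beta$ is required to satisfy

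$$\|e-d\|=\beta\|F(u)-F(y)\|\le\nu\|e\|,\qquad \nu\in(0,1). \tag{3}$$

The correction step gives the new iterate

$$\text{(C)}\qquad x=P_\Omega[u-\gamma\tau\beta F(y)],\qquad \tau=e^Td/\|d\|^2,\qquad \gamma\in(0,2). \tag{4}$$

The main result of Ref. 4, Theorem 6.1, states that every solution $u^*$ satisfies

$$\|x-u^*\|^2\le\|u-u^*\|^2-[\gamma(2-\gamma)(1-\nu)/2]\,\|e\|^2. \tag{5}$$

Such methods have been analyzed again several times (e.g., Refs. 5–7), and recently in the unconstrained case (Ref. 8). The shortest earlier argument known to us for the constrained step is the one in Dong, Jiang, and Gibali (Ref. 7, Lemma 3.3), which parallels Cai, Gu, and He (Ref. 6). It expands a projection inequality, transforms the cross term, and completes a square. Two further estimates are then needed to reach a bound in terms of $\|e\|$.

Our purpose is to prove (5) without these calculations. We use the same three sign conditions as the earlier proofs, one from monotonicity and one from each projection. We read each of them as saying that an affine function is at least as large at one point as at another, and they then join into a single chain. The two further estimates are replaced by the fact that a concave parabola is highest at its vertex, which also gives the optimal constant.

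Section 2 records the two elementary facts that we need, and Section 3 contains the whole proof. Section 4 compares it with earlier arguments. Sharpness and convergence are treated in Section 5, and Section 6 concludes.

The solution set of (1) is denoted by $\Omega^*$ and is assumed to be nonempty. Continuity of $F$ is needed only in Corollary 5.1.

## 2. Preliminaries

The only property of the projection that we use is its variational characterization,

$$(v-P_\Omega[v])^T(a-P_\Omega[v])\le0,\qquad \forall v\in R^n,\ \forall a\in\Omega. \tag{6}$$

For $a,b\in R^n$, denote

$$D_{a,b}(v):=\|v-a\|^2-\|v-b\|^2 .$$

Clearly, $D_{a,c}=D_{a,b}+D_{b,c}$. Since the terms $\|v\|^2$ cancel, $D_{a,b}$ is affine with gradient $2(b-a)$. Hence,

$$(v'-v)^T(b-a)\ge0\quad\Longrightarrow\quad D_{a,b}(v)\le D_{a,b}(v'). \tag{7}$$

If $e=0$ in (2), then (6) shows that $u$ solves (1), and the method stops. We therefore assume that $e\ne0$. Then, (3) excludes $d=0$, so $\tau$ is well defined.

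## 3. Contraction of the Prediction-Correction Method

Fix $u^*\in\Omega^*$. For any $t\ge0$, let

$$z=u-t\beta F(y),\qquad x=P_\Omega[z],\qquad w=u-td.$$

The choice $t=\gamma\tau$ will give the iterate (4). We have

$$(z-x)^T(x-u^*)\ge0,\qquad (u-z)^T(y-u^*)\ge0,\qquad (w-z)^T(x-y)\ge0. \tag{8}$$

The first inequality is (6) for the correction step. The second holds because $F(y)^T(y-u^*)\ge F(u^*)^T(y-u^*)\ge0$. The third is (6) for the prediction step, since $z-w=t[u-\beta F(u)-y]$. Applying (7) to these three inequalities, we obtain

$$\|x-u^*\|^2=D_{u^*,x}(x)\le D_{u^*,x}(z)=D_{u^*,y}(z)+D_{y,x}(z)\le D_{u^*,y}(u)+D_{y,x}(w). \tag{9}$$

Here, $D_{u^*,y}(u)=\|u-u^*\|^2-\|e\|^2$ and $D_{y,x}(w)\le\|w-y\|^2=\|e-td\|^2$. Thus,

$$\|u-u^*\|^2-\|x-u^*\|^2\ \ge\ q(t):=\|e\|^2-\|e-td\|^2=t(2\tau-t)\|d\|^2. \tag{10}$$

Condition (3) says that $q(1)\ge(1-\nu^2)\|e\|^2>0$. In particular, $\tau>0$, so we may take $t=\gamma\tau$. Because the parabola $q$ is highest at $\tau$,

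$$q(\gamma\tau)=\gamma(2-\gamma)\,q(\tau)\ge\gamma(2-\gamma)\,q(1)\ge\gamma(2-\gamma)(1-\nu^2)\|e\|^2. \tag{11}$$

Inequalities (10)–(11) prove the following theorem.

**Theorem 3.1.** Let $F$ be monotone on the nonempty closed convex set $\Omega$. Let $u\in\Omega$ and $\beta>0$ be such that the vectors in (2) satisfy $e\ne0$ and (3). Then, for every $\gamma\in(0,2)$, the iterate (4) satisfies

$$\|x-u^*\|^2\le\|u-u^*\|^2-\gamma(2-\gamma)(1-\nu^2)\|e\|^2,\qquad\forall u^*\in\Omega^*. \tag{12}$$

The constant in (12) is $2(1+\nu)$ times the one in (5). Hence, Theorem 6.1 of Ref. 4 follows on taking $u=u^k$, $\beta=\beta_k$, and $x=u^{k+1}$.

## 4. Relationship with Earlier Proofs

Nothing in this section is needed for Theorem 3.1. We indicate which steps have been removed and which ingredients are already known.

**Treatment of the Projections.** Inequality (10) is algebraically equivalent to inequality (53) of Ref. 4, which is reached there through (44)–(52). The later proof in Ref. 7, Eqs. (30)–(35), is written for a half-space containing $\Omega$ and applies equally to $\Omega$. It starts from a consequence of (6), expands two squared norms, and changes the cross term twice by means of the sign conditions. It then splits that term in two and completes a square in one of the parts.

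In (9), the sole manipulation is to add and subtract $\|z-y\|^2$. The rest is rule (7), a form of the standard four-point identity, used three times. The square that the earlier proofs have to construct is $\|w-x\|^2$. Here, it is already present in $D_{y,x}(w)$.

**Treatment of the Constant.** Earlier proofs factor $q(\tau)$ and bound the factors separately. Reference 4 writes it as $\tau\cdot e^Td$ and proves that $\tau>1/2$ and $e^Td\ge(1-\nu)\|e\|^2$. Reference 7 writes it as $\tau^2\|d\|^2$ and bounds $\tau$ and $\|d\|$ from below. The comparison $q(\tau)\ge q(1)$ replaces either pair of estimates and needs no Cauchy–Schwarz or triangle inequality.

The bound on $q(1)$ is itself known. It appears in Ref. 4, Eq. (61), where it serves to recover the Korpelevich inequality after the main theorem has been proved; see also Ref. 8, Lemma 3.2. The link between extragradient steps and relaxed projection steps under a relative error criterion is also found in Solodov and Svaiter (Ref. 9).

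**Remark 4.1.** There is a reason why the optimized stepsize needs no more work than the classical one. Set

$$g=e-t[u-\beta F(u)-y],\qquad h=t\beta F(y).$$

Since the projection is constant along an outward normal ray, we have

$$y=P_\Omega[u-g],\qquad x=P_\Omega[u-h],\qquad g-h=e-td.$$

Thus, for every $t\ge0$, inequality (10) is an instance of the classical extragradient estimate for two projected steps from the same point (Ref. 1; compare Nemirovski, Ref. 10, Lemma 3.1). The chain (9) proves this instance directly.

## 5. Sharpness and Convergence

The next example shows that the constant in (12) cannot be increased for any $\nu\in(0,1)$ and $\gamma\in(0,2)$.

**Example 5.1.** Take $s=\nu/\sqrt{1-\nu^2}$, $\beta=1$, and

$$\Omega=R^2,\qquad F(v)=Mv,\qquad M=\begin{bmatrix}0&-s\\ s&s^2\end{bmatrix},\qquad u=\begin{bmatrix}1-s^2\\ s\end{bmatrix}.$$

The mapping is monotone because $v^TMv=s^2v_2^2$, and the unique solution is $u^*=0$. From (2),

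$$e=(-s^2,s)^T,\qquad y=(1,0)^T,\qquad d=(0,s)^T.$$

Therefore, $\|e-d\|^2/\|e\|^2=s^2/(1+s^2)=\nu^2$, and (3) holds. Moreover, $\tau=1$ and $x=(1-s^2,(1-\gamma)s)^T$, so that

$$\|u-u^*\|^2-\|x-u^*\|^2=\gamma(2-\gamma)s^2=\gamma(2-\gamma)(1-\nu^2)\|e\|^2 .$$

For completeness, we add the usual Fejér argument that leads from (12) to convergence.

**Corollary 5.1.** Let $F$ be continuous and monotone on $\Omega$, let $\Omega^*\neq\varnothing$, and fix $\nu\in(0,1)$ and $\gamma\in(0,2)$. Suppose that (2)–(4) generate an infinite sequence $\{u^k\}$ from $u^0\in\Omega$, with $\inf\beta_k>0$. Then, $\{u^k\}$ converges to a point of $\Omega^*$.

**Proof.** Let $y^k$ and $e^k$ be the vectors in (2) at iteration $k$. By (12), $\{u^k\}$ is bounded and $\sum_k\|e^k\|^2<\infty$. Hence, along some subsequence, $u^k$ and $y^k=u^k-e^k$ tend to a common limit $\tilde u\in\Omega$. By (6),

$$(v-y^k)^T[F(u^k)-e^k/\beta_k]\ge0,\qquad\forall v\in\Omega.$$

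Passing to the limit along this subsequence gives $\tilde u\in\Omega^*$. Now, (12) shows that $\|u^k-\tilde u\|$ is nonincreasing, so the whole sequence tends to $\tilde u$. □

## 6. Conclusions

The contraction theorem of He and Liao follows from the two chains (9) and (11). The first accounts for the projections and holds for every nonnegative correction stepsize. The second compares the optimized stepsize with the Korpelevich stepsize. Under the original assumptions, they give the best possible one-step constant, $\gamma(2-\gamma)(1-\nu^2)$. This optimality concerns a single iteration and does not determine the best relaxation factor over many iterations.
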